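# Dissipation-based Error Bounds for Kron Reduction of Nonlinear Open Mass-action Kinetics Chemical Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We establish error bounds for the Kron reduction of nonlinear open chemical reaction networks (CRN) with mass-action kinetics. They apply while the reduced trajectory stays in a fixed box of positive concentrations. Their constant $C$ depends only on this box, the molecularity and the number of retained species, and not on the rate constants, the time horizon or the number of removed complexes. We first prove that, in such a box, every mass-action CRN amplifies small perturbations by at most $Ce^{C\Theta}$, where $\Theta$ is a dissipation integral. For reversible CRN with constant inflow, $\Theta$ is at most the entropy produced. Consequently, the error of Kron reduction is at most $Ce^{C\Theta}$ times the net accumulation in the removed complexes, provided this product is at most one. For complex-balanced CRN, we obtain an a priori bound $Ce^{C\mathcal E}\varepsilon$ for all time under the same proviso, where $\varepsilon$ is the total steady-state concentration of the removed species and $\mathcal E$ is the energy of the inflow deviation. This bound assumes that the removed complexes are intermediates, that the retained steady state lies in the box, and that the inflows and initial intermediates are bounded relative to their steady values. An example shows that the exponential factor cannot be avoided.

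**Index Terms**—Kron reduction, error bounds, mass-action kinetics, complex-balanced networks, entropy production.

## I. Introduction

Kinetic models of (bio)chemical processes are large and nonlinear. Their rate constants spread over many orders of magnitude, and most of them are poorly known. A guarantee for a model reduction method should therefore hold for the nonlinear dynamics, over long times, and however the rate constants are spread.

In the formulation of [1], [2], an open chemical reaction network (CRN) with mass-action kinetics is given by

$$\Sigma:\quad \dot x=Z\big(-Aw(x)+u\big),\qquad w(x)=\mathrm{Exp}(Z^T\mathrm{Ln}\,x),\tag{1}$$

where $Z$ is the complex composition matrix, $A=L+R$ is the sum of a weighted Laplacian matrix and a diagonal outflow matrix, and $u=D_{\rm in}v_{\rm in}$ collects the inflows. Kron reduction removes a set of complexes by taking a Schur complement of $A$. It was developed for CRN in [3], [4], and in [4] its error is assessed by simulation.

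Rigorous results on the elimination of species mostly rest on time-scale separation. This applies to the classical quasi steady-state approximation [5] and to singular perturbation theory on the infinite interval [6], whose constants depend on the chosen family of systems. Intermediate species are eliminated at steady state in [7]. Cappelletti and Wiuf [8] prove convergence of the corresponding trajectories on compact time intervals, along scalings of the rates and abundances. Explicit estimates for a single Michaelis–Menten reaction are given in [9]. On the related question of sensitivity, [10] proves input-to-state stability of a class of deficiency-zero networks with respect to their rate constants, and [11] bounds the linear response of detailed-balanced networks at equilibrium.

For open CRN, Prawira Negara, Burohman and Jayawardhana [1] show that Kron reduction preserves the steady-state response when $\ker Z=\{0\}$ and the graph is suitably connected. They also give an a priori $\mathcal L_2$ error bound. This bound is for detailed-balanced networks with $Z=I$, in which case (1) is linear. The obstacle in the nonlinear case is the propagation of errors. Gronwall's lemma gives a factor $e^{Ck_{\max}T}$, where $k_{\max}$ is the largest rate constant and $T$ is the horizon, and this is of no use for stiff networks or long times.

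In this paper we replace $k_{\max}T$ by a dissipation integral $\Theta$. The reference trajectory is assumed to stay in a box $[\rho^{-1},\rho]^n$, and the constants $C$ depend only on $n$, $\rho$ and the molecularity. We prove three results.

The first result (Theorem IV.5) is that an arbitrary mass-action CRN amplifies sufficiently small perturbations by at most $Ce^{C\Theta}$. For reversible CRN with constant inflow, it follows that the largest Lyapunov exponent is at most $C$ times the mean entropy production.

The second result (Theorem V.1) holds for every set of complexes that Kron reduction can remove. Let $x_1$ be the retained concentrations, $\hat x$ the reduced state and $\Delta$ the net accumulation in the removed complexes. Then

$$\|x_1-\hat x\|_p\le Ce^{C\Theta}\|\Delta\|_p,\qquad 2\le p\le\infty,\tag{2}$$

provided the right-hand side for $p=\infty$ is at most one. Here $\Theta$ is computed from the reduced model alone.

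The third result (Theorem V.3) makes (2) an a priori bound on $[0,\infty)$ for the removal of intermediates from a complex-balanced CRN. It requires a retained steady state in the box, an inflow deviation of finite energy, and inflows and initial intermediates bounded relative to their steady values. The small parameter is the total steady-state concentration of the intermediates. They may be arbitrarily many, and they may be the slowest species of the network. Proposition IV.8 gives a priori conditions under which the reduced trajectory stays in a box.

To our knowledge, these are the first error bounds for nonlinear Kron reduction that are uniform in time and in the rate constants. The constants produced by the proofs grow quickly with $n$ and $\rho$, and we do not optimize them.

Section II contains the preliminaries, and Section III writes the original CRN as a perturbation of the reduced one. The sensitivity analysis is given in Section IV and the error bounds in Section V. Section VI presents examples, and Section VII concludes.

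## II. Preliminaries

### A. Open CRN with mass-action kinetics

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum of absolute values, and $\|\cdot\|_p$ for the norm of $\mathcal L_p[0,T]$. Inequalities between vectors are entrywise.

The columns of $Z$ are distinct nonzero vectors of nonnegative integers. Each has sum at most $m$, the molecularity. The matrix $A$ is *compartmental*, that is, its off-diagonal entries are nonpositive and its column sums are nonnegative. The inflow $u(t)\ge0$ is measurable and locally bounded. We fix a constant nominal inflow $u^*\ge0$ such that $u_a\equiv0$ whenever $u_a^*=0$, and define

$$\nu(t)=\max_a\Big|\frac{u_a(t)}{u_a^*}-1\Big|,\qquad \mathcal E=\int_0^T\sum_a\frac{(u_a-u_a^*)^2}{u_a^*}\,dt,\tag{3}$$

where $a$ ranges over the complexes with $u_a^*>0$. If $u\equiv u^*$, and in particular for closed CRN, then $\nu=0$ and $\mathcal E=0$.

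As in [2], inflows and outflows are reactions from and to the zero complex. List all reactions as $s_j\to s_j'$, $j=1,\dots,r$, with rate constants $k_j>0$ and reaction vectors $\gamma_j=s_j'-s_j$. For the inflow into complex $a$, put $k_j=u_a^*$ and $\beta_j=u_a/u_a^*-1$. For all other reactions put $\beta_j=0$. Then (1) becomes

$$\dot x=f(x)+b(t),\qquad f(x)=\sum_jv_j(x)\gamma_j,\qquad b=\sum_jk_j\beta_j\gamma_j,\tag{4}$$

where $v_j(x)=k_jx^{s_j}$. Let $S$ be the span of the $\gamma_j$.

For a CRN with $n$ species and $\rho\ge1$, let $\Omega_\rho=[\rho^{-1},\rho]^n$. **Throughout, $c$ and $C$ denote positive constants that depend only on $n$, $m$ and $\rho$.** They may change from line to line. Since there are finitely many complexes for given $n$ and $m$, we have $r\le C$. On $\Omega_\rho$ we have $ck_j\le v_j\le Ck_j$.

### B. Complex balance and dissipation

A vector $\kappa\in\mathbb R^r$ is a *circulation* if

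$$\sum_j\kappa_j\big(\phi(s_j')-\phi(s_j)\big)=0\tag{5}$$

for every function $\phi$ on the complexes, including the zero complex. The CRN is *complex-balanced* at $x^*>0$ if $v(x^*)$ is a circulation [12]. Equivalently, $Aw(x^*)=u^*$. If $\ker Z=\{0\}$, every positive steady state for the inflow $u^*$ is complex-balanced.

**Definition II.1.** The *imbalance* of the CRN at $x>0$ is

$$\sigma(x)=\min\Big\{\sum_j\frac{(v_j(x)-\kappa_j)^2}{v_j(x)}:\ \kappa\text{ a circulation},\ 0\le\kappa\le v(x)\Big\}.\tag{6}$$

Projections of a similar kind define the excess entropy production in [13]. The minimizer $\kappa(x)$ is unique. It is continuous in $x$, because a vector that is feasible at $x$ is feasible at nearby points after multiplication by a factor close to one. Put $J(x)=v(x)-\kappa(x)$. By (5) and (6), on $\Omega_\rho$,

$$f(x)=\sum_jJ_j(x)\gamma_j,\qquad 0\le J_j(x)\le C\sqrt{k_j\sigma(x)}.\tag{7}$$

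Suppose that the CRN is reversible, including its inflows and outflows. For each pair of opposite reactions with rates $v^+$ and $v^-$, we may take $\min(v^+,v^-)$ on both in (6). This gives

$$\sigma(x)\le\sigma_{\rm ep}(x):=\sum_{\rm pairs}(v^+-v^-)\ln\frac{v^+}{v^-},\tag{8}$$

which is the usual entropy production rate.

For any CRN, the *dissipation integral* of a positive solution $\bar x$ of (4) on $[0,T]$ is

$$\Theta=\int_0^T\vartheta\,dt,\qquad \vartheta(t)=\sigma(\bar x(t))+\sum_jk_j\beta_j(t)^2.\tag{9}$$

Thus $\Theta=\int_0^T\sigma(\bar x)\,dt+\mathcal E$.

## III. Kron reduction of open CRN as a perturbation

Split the complexes into retained ones (index 1) and removed ones (index 2). Let $x_1$ collect the species that occur in a retained complex, and let $x_2$ collect the others. Then

$$Z=\begin{bmatrix}Z_1&Z_2\end{bmatrix}=\begin{bmatrix}\hat Z&Z_{12}\\0&Z_{22}\end{bmatrix},\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\tag{10}$$

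and $w_1$ depends only on $x_1$. We always assume that $A_{22}$ is invertible. With $H=-A_{12}A_{22}^{-1}$, the Kron-reduced CRN of [1] is

$$\hat\Sigma:\quad\dot{\hat x}=\hat Z\big(-\hat Aw_1(\hat x)+\hat u\big),\qquad \hat x(0)=x_1(0),\tag{11}$$

where $\hat A=A_{11}+HA_{21}$ and $\hat u=u_1+Hu_2$. Its nominal inflow is $\hat u^*=u_1^*+Hu_2^*$.

Along a solution of $\Sigma$, define

$$\xi(t)=\int_0^t\big(-Aw(x)+u\big)\,d\tau,\qquad\Delta(t)=|\xi_2(t)|_1 .$$

We call $\Delta$ the *net accumulation* in the removed complexes. These complexes are *intermediates* [7] if each consists of one molecule of a species that occurs in no other complex. In this case $Z_{12}=0$, $Z_{22}=I$ and $\Delta(t)=|x_2(t)-x_2(0)|_1$.

The preservation of structure in the next proposition is known [1], [3].

**Proposition III.1.** *The matrix $\hat A$ is compartmental, and the quantities (3) of $\hat\Sigma$ do not exceed those of $\Sigma$. If $\Sigma$ is complex-balanced at $x^*$, then $\hat\Sigma$ is complex-balanced at $x_1^*$. Moreover, every solution of $\Sigma$ satisfies*

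$$x_1(t)=x_1(0)+h(t)+\int_0^t\hat Z\big(-\hat Aw_1(x_1)+\hat u\big)\,d\tau,\tag{12}$$

*where $h=(Z_{12}-\hat ZH)\xi_2$ and $|h|\le2m\Delta$.*

*Proof.* Since $A_{22}$ is a nonsingular M-matrix, $A_{22}^{-1}$ and $H$ are nonnegative. From $\mathbf 1^TA_{12}+\mathbf 1^TA_{22}\ge0$ we get $\mathbf 1^TH\le\mathbf 1^T$. As $A_{21}\le0$, it follows that $\hat A$ is compartmental.

Each ratio $\hat u_a/\hat u_a^*$ is a weighted average of the corresponding ratios of $\Sigma$. This gives the claim on $\nu$. The claim on $\mathcal E$ follows from Jensen's inequality and $\mathbf 1^TH\le\mathbf 1^T$.

Finally,
$$\begin{bmatrix}I&H\end{bmatrix}(-Aw+u)=-\hat Aw_1+\hat u .$$
This identity shows that complex balance is preserved. Together with $x_1=x_1(0)+\hat Z(\xi_1+H\xi_2)+h$, it gives (12). The columns of $Z_{12}$ and of $\hat ZH$ are nonnegative with sums at most $m$, so $|h|\le2m\Delta$. ∎

We must therefore bound the response of $\hat\Sigma$ to an offset $h$ that is small, but whose derivative may be arbitrarily large.

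## IV. Sensitivity analysis of mass-action CRN

In this section, (4) is an arbitrary CRN with $n$ species. We assume $d=\dim S\ge1$, since the case without reactions is trivial.

### A. Coordinates ordered by the rate constants

As in the analysis of multiscale networks [14], we number the reactions so that $k_1\ge\dots\ge k_r$. No gaps between the rate constants are assumed. Let $j_1<\dots<j_d$ be the indices $j$ for which $\gamma_j$ is not in the span of its predecessors. Gram–Schmidt orthogonalization of $\gamma_{j_1},\dots,\gamma_{j_d}$ gives an orthonormal basis $Q=[q_1\ \cdots\ q_d]$ of $S$.

Put $\lambda_l=k_{j_l}$, so that $\lambda_1\ge\dots\ge\lambda_d$. Since $q_l$ is orthogonal to $\gamma_j$ for $j<j_l$,

$$q_l^T\gamma_j\ne0\quad\Longrightarrow\quad k_j\le\lambda_l.\tag{13}$$

Moreover, $q_l$ is a linear combination of $\gamma_{j_1},\dots,\gamma_{j_l}$, whose rate constants are at least $\lambda_l$. The coefficients are bounded by $C$, because only finitely many such lists of vectors exist. Hence

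$$\sum_l\lambda_l(q_l^T\eta)^2\le C\,\mathcal D(\eta),\qquad\mathcal D(\eta):=\sum_jk_j(\gamma_j^T\eta)^2.\tag{14}$$

**Definition IV.1.** A measurable matrix function $M(t)\in\mathbb R^{d\times d}$ is *graded* if, for all $t$, $\zeta$, $i$ and $l$,

$$\zeta^TM(t)\zeta\ge c\sum_l\lambda_l\zeta_l^2,\qquad|M_{il}(t)|\le C\min(\lambda_i,\lambda_l).\tag{15}$$

**Proposition IV.2.** *Let $M$ be graded on $[0,T]$, and let $\Psi_l(t,\tau)$, $t\ge\tau$, be the $l$-th column of the transition matrix $\Psi(t,\tau)$ of $\dot\zeta=-M\zeta$. Then $|\Psi_l|\le1$, and $\Phi=\sum_l\lambda_l|\Psi_l|$ satisfies*

$$\int_0^t\Phi(t,\tau)\,d\tau\le C,\qquad\int_\tau^T\Phi(t,\tau)\,dt\le C.$$

*Proof.* By (15), $|\zeta|$ is nonincreasing along solutions, so $|\Psi_l|\le1$. Let $V_l=|(\zeta_1,\dots,\zeta_l)|$. Applying (15) to the leading $l\times l$ block of $M$ and to the block on its right gives, almost everywhere,

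$$\dot V_l\le-c\lambda_lV_l+C\sum_{i>l}\lambda_i|\zeta_i|.\tag{16}$$

Integration and downward induction from $l=d$ yield $\lambda_l\int V_l\le C|\zeta(0)|$ for all $l$. We apply this to $\tau\mapsto\Psi(t,t-\tau)^T\zeta_0$, which solves the equation with the graded matrix $M(t-\tau)^T$. Its $l$-th entry is $\Psi_l(t,t-\tau)^T\zeta_0$. Letting $\zeta_0$ run through the standard basis proves the first integral bound.

For the second bound, extend $M$ by $\mathrm{diag}(\lambda_i)$ beyond $T$ and shift time so that $\tau=0$. Let $\zeta(t)=\lambda_l\Psi_l(t,0)$ and $I(t)=\int_0^t|\zeta|$. We have $|\zeta_i(0)|\le\lambda_i$ and $|\dot\zeta_i|\le C\lambda_i|\zeta|$, so
$$|\zeta_i(t)|\le C\lambda_i\big(1+I(t)\big).$$

Put $t_i=\delta/\lambda_i$ and $t_{d+1}=\infty$, with $\delta>0$ to be chosen. Then $I(t_1)\le\delta$. For $i<d$,
$$Y_i:=\int_{t_i}^{t_{i+1}}\sum_{i'>i}|\zeta_{i'}|\,dt\le C\delta\big(1+I(t_{i+1})\big),$$
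and we set $Y_d=0$. Since $|\zeta|$ is nonincreasing, $V_i(t_i)\le I(t_i)/t_i$. Integrating (16) therefore gives
$$\int_{t_i}^{t_{i+1}}V_i\,dt\le C\delta^{-1}I(t_i)+CY_i .$$
Hence $I(t_{i+1})\le(1+C/\delta)I(t_i)+CY_i$, with $C$ independent of $\delta$. Choose $\delta$ so that the last term is at most $\frac12(1+I(t_{i+1}))$ for $i<d$. After $d$ steps we obtain $I(\infty)\le C$. ∎

### B. A metric adapted to the time scales

We use a state-dependent metric, as in contraction analysis [15]. The natural choice is the Hessian of the free energy. However, it varies as quickly as the fastest reaction, and the slow reactions cannot compensate for this. The next proposition shows that the fast coordinates are determined by the slow ones, up to the imbalance. This will allow us to remove them from the metric. Write $Q_{>l}=[q_{l+1}\ \cdots\ q_d]$.

**Proposition IV.3.** *Let $x,x'\in\Omega_\rho$ and $\eta=\mathrm{Ln}\,x-\mathrm{Ln}\,x'$. Then*

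$$\mathcal D(\eta)\le C\big(\sigma(x)+\sigma(x')\big).\tag{17}$$

*If also $x-x'\in S$, then for every $l$,*

$$|x-x'|\le C\Big(|Q_{>l}^T(x-x')|+\sqrt{\sigma(x)/\lambda_l}+\sqrt{\sigma(x')/\lambda_l}\Big).\tag{18}$$

*Proof.* Let $\psi(\theta)=e^\theta-1-\theta$. Since $v_j(x)=v_j(x')e^{s_j^T\eta}$,

$$\sum_jv_j(x)\psi(\gamma_j^T\eta)=\sum_jv_j(x')\big(e^{s_j'^T\eta}-e^{s_j^T\eta}\big)-\sum_jv_j(x)\gamma_j^T\eta.\tag{19}$$

As $|\eta|\le C$, the left-hand side is at least $c\mathcal D(\eta)$. By (5), we may replace $v$ by $J$ in both sums on the right. By (7), the right-hand side is then at most $C\big(\sqrt{\sigma(x)}+\sqrt{\sigma(x')}\big)\sqrt{\mathcal D(\eta)}$. This proves (17).

If $x-x'\in S$, then
$$c|x-x'|^2\le\eta^T(x-x')\le|x-x'|\sum_{i\le l}|q_i^T\eta|+|\eta|\,|Q_{>l}^T(x-x')|.$$
Now use $|\eta|\le\rho|x-x'|$, (14) and (17). ∎

**Proposition IV.4.** *Let $\bar x$ be a solution of (4) in $\Omega_\rho$ on $[0,T]$, with $\vartheta$ and $\Theta$ as in (9). Let $K(t)$ be graded. Let $P(x)$ be a symmetric $d\times d$ matrix function on $\Omega_\rho$ with eigenvalues in $[c,C]$ and Lipschitz constant at most $C$. Suppose that*

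$$\dot\pi=-KP(\bar x)\pi+g,\qquad\pi(0)=0,\tag{20}$$

*where, for a measurable function $\omega\ge0$ and every $l$,*

$$|g_l|\le C\lambda_l\,\omega+C\sqrt{\lambda_l\vartheta}\,|\pi|.\tag{21}$$

*Then $\|\pi\|_p\le Ce^{C\Theta}\|\omega\|_p$ for $2\le p\le\infty$.*

*Proof.* We first construct the metric. Let $P=U^TU$ be the Cholesky factorization, with $U$ upper triangular. The entries of $U$ are bounded and Lipschitz with constant $C$, and $U_{ll}\ge c$. On $\Omega'=\Omega_\rho\cap(\bar x(0)+S)$ define, by a variant of McShane's extension formula [16],

$$W_{li}(x)=\min\Big\{\max_{\Omega'}U_{li},\ \inf_{x'\in\Omega'}\Big[U_{li}(x')+C_1|Q_{>l}^T(x-x')|+C_1\sqrt{\sigma(x')/\lambda_l}\Big]\Big\}.$$

Here $C_1$ is the Lipschitz constant of $U$ multiplied by the constant in (18). Each $W_{li}$ lies between the minimum and the maximum of $U_{li}$. Thus $W$ is upper triangular, and $W$ and $W^{-1}$ are bounded by $C$. Taking $x'=x$ for the upper bound and using (18) for the lower bound, we get

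$$|W_{li}(x)-U_{li}(x)|\le C_1\sqrt{\sigma(x)/\lambda_l}.\tag{22}$$

By (7) and (13), $|q_i^T\dot{\bar x}|\le C\sqrt{\lambda_i\vartheta}$. Since $W_{li}$ is a $C_1$-Lipschitz function of $Q_{>l}^Tx$, almost everywhere

$$\Big|\frac d{dt}W_{li}(\bar x(t))\Big|\le C\sqrt{\lambda_l\vartheta}.\tag{23}$$

Next, put $\zeta=W(\bar x)\pi$. Then $\dot\zeta=-M\zeta+\tilde g$, where
$$M=WKW^T,\qquad\tilde g=WK(W^TW-U^TU)\pi+Wg+\dot W\pi.$$
The matrix $M$ is graded. Indeed, $M_{il}$ involves only entries $K_{i'l'}$ with $i'\ge i$ and $l'\ge l$, which gives the entrywise bound. Since $W^{-T}$ is bounded and lower triangular,
$$\sum_l\lambda_l\zeta_l^2\le C\sum_l\lambda_l(W^T\zeta)_l^2\le C\zeta^TM\zeta .$$

The vector $\tilde g$ again satisfies (21). To see this, note that row $i$ of $W^TW-U^TU$ involves only the first $i$ rows of $W$ and $U$. By (22), it is bounded by $C\sqrt{\vartheta/\lambda_i}$. As $|K_{li}|\le C\sqrt{\lambda_l\lambda_i}$, row $l$ of $K(W^TW-U^TU)$ is bounded by $C\sqrt{\lambda_l\vartheta}$. Multiplication by a bounded upper triangular matrix preserves (21), and (23) covers the term $\dot W\pi$.

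Finally, let $\Phi$ be the kernel of Proposition IV.2 for $M$, and write $(\Phi\omega)(t)=\int_0^t\Phi(t,\tau)\omega(\tau)\,d\tau$. By the Schur test, this operator has norm at most $C$ on every $\mathcal L_p$, $1\le p\le\infty$. Since $|\Psi_l|\le1$, we have $\sqrt{\lambda_l}\,|\Psi_l|\le\sqrt\Phi$. Variation of constants gives
$$|\zeta(t)|\le C(\Phi\omega)(t)+C\int_0^t\sqrt{\Phi(t,\tau)\vartheta(\tau)}\,|\zeta(\tau)|\,d\tau .$$

For $C_2>0$, put $\chi(t)=|\zeta(t)|\exp(-C_2\int_0^t\vartheta)$. We have
$$\int_0^t\vartheta(\tau)\exp\Big(-2C_2\int_\tau^t\vartheta\Big)d\tau\le\frac1{2C_2},$$
so the Cauchy–Schwarz inequality yields
$$\chi\le C\,\Phi\omega+CC_2^{-1/2}\big(\Phi(\chi^2)\big)^{1/2}.$$
Using the operator bound on $\mathcal L_p$ and on $\mathcal L_{p/2}$, we get $\|\chi\|_p\le C\|\omega\|_p+CC_2^{-1/2}\|\chi\|_p$. Choose $C_2$ so that the last coefficient is $1/2$. The claim follows from $|\pi|\le Ce^{C_2\Theta}\chi$. ∎

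### C. Amplification of perturbations

We can now bound the combined effect of an offset $h$ and of relative perturbations $\alpha_j$ of the reaction rates.

**Theorem IV.5.** *There is $C=C(n,m,\rho)$ with the following property. Let $\bar x$ be a solution of (4) in $\Omega_\rho$ on $[0,T]$ with dissipation integral $\Theta$, and put $\Gamma=Ce^{C\Theta}$. Let $h$ be continuous, let $\alpha$ be measurable, and let $x$ be a continuous solution on $[0,T]$ of*

$$x(t)=\bar x(0)+h(t)+\int_0^t\Big(\sum_j(1+\alpha_j)v_j(x)\gamma_j+b\Big)d\tau.\tag{24}$$

*If $\Gamma(\|h\|_\infty+\|\alpha\|_\infty)\le1$, then $x$ stays in $\Omega_{2\rho}$ and*

$$\|x-\bar x\|_p\le\Gamma\big(\|h\|_p+\|\alpha\|_p\big),\qquad2\le p\le\infty.\tag{25}$$

*Proof.* We first decompose the Jacobian of $f$. Applying (5) to $\phi(s)=ss^T$ gives $\sum_j\kappa_j(s_j'\gamma_j^T+\gamma_js_j^T)=0$. Hence we can define

$$\mathsf K(x):=\sum_j\gamma_j\big(\tfrac12J_j\gamma_j-\kappa_js_j\big)^T=\sum_j\big(\tfrac12J_j\gamma_j+\kappa_js_j'\big)\gamma_j^T.\tag{26}$$

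The two expressions show that $\mathsf K=QKQ^T$ with $K=Q^T\mathsf KQ$. Since $0\le J_j,\kappa_j\le Ck_j$ on $\Omega_\rho$, they also show, by (13), that $|K_{il}|\le C\lambda_i$ and $|K_{il}|\le C\lambda_l$. Adding the transpose of the first expression to the second gives $\mathsf K+\mathsf K^T=\sum_jv_j\gamma_j\gamma_j^T$. By (14), $K(\bar x(t))$ is therefore graded.

With $X=\mathrm{diag}(x)$, the Jacobian is
$$f'(x)=\sum_jv_j\gamma_js_j^TX^{-1}=-\mathsf KX^{-1}+E,\qquad E=\sum_jJ_j\gamma_j\big(s_j+\tfrac12\gamma_j\big)^TX^{-1}.$$
By (7) and (13), $|q_l^TE|\le C\sqrt{\lambda_l\sigma}$.

Let $z=x-\bar x$. The function $z-h$ is absolutely continuous, takes values in $S$, and vanishes at $t=0$. As long as $|z|\le1/(2\rho)$, we have $x\in\Omega_{2\rho}$, and Taylor's formula for each monomial gives
$$\frac d{dt}(z-h)=f'(\bar x)(z-h)+\sum_jk_j\tilde\alpha_j\gamma_j,\qquad|\tilde\alpha_j|\le C\omega,$$
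where $\omega=|h|+|\alpha|+|z|^2$. By (13), the vector $\pi=Q^T(z-h)$ satisfies (20) and (21) with $P(x)=Q^TX^{-1}Q$. Thus, on every initial interval where $|z|\le1/(2\rho)$, Proposition IV.4 gives
$$\|z\|_p\le\Gamma_1\big(\|h\|_p+\|\alpha\|_p+\|z\|_\infty\|z\|_p\big),$$
where $\Gamma_1$ has the form $Ce^{C\Theta}$ and we may assume $\Gamma_1\ge\rho$.

Choose the constant of the theorem so that $\Gamma\ge8\Gamma_1^2$. On every initial interval where $|z|\le1/(2\Gamma_1)$, we obtain $\|z\|_p\le2\Gamma_1(\|h\|_p+\|\alpha\|_p)$. In particular, $|z|\le1/(4\Gamma_1)$ on that interval. Since $|z(0)|=|h(0)|\le1/\Gamma$, continuity extends these bounds to $[0,T]$. ∎

**Corollary IV.6.** *Let $u\equiv u^*$ and let $\bar x$ stay in $\Omega_\rho$ on $[0,T]$. Then*
$$\Big\|\frac{\partial\bar x(T)}{\partial\bar x(0)}\Big\|\le C\exp\Big(C\int_0^T\sigma(\bar x)\,dt\Big).$$
*If the CRN is reversible and $\bar x$ stays in $\Omega_\rho$ for all $t\ge0$, then its largest Lyapunov exponent is at most*
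$$C\limsup_{T\to\infty}\frac1T\int_0^T\sigma_{\rm ep}(\bar x)\,dt .$$

*Proof.* Apply Theorem IV.5 with $p=\infty$, $\alpha=0$ and a constant $h\to0$. Then use (8). ∎

### D. Complex-balanced CRN

In this subsection, the CRN is complex-balanced at some $x^*\in\Omega_\rho$. We use the free energy of [12],
$$G(x)=\sum_i\Big(x_i\ln\frac{x_i}{x_i^*}-x_i+x_i^*\Big).$$

**Proposition IV.7.** *Let $\bar x$ be a positive solution of (4) on $[0,T]$.*

1. *For all $t\in[0,T]$, $G(\bar x(t))\le G(\bar x(0))+\mathcal E$.*
2. *If $\bar x$ stays in $\Omega_\rho$, then $\Theta\le C(1+\mathcal E)$.*
3. *If in addition $\bar x(0)=x^*$, then $\|\bar x-x^*\|_p\le Ce^{C\mathcal E}\|\nu\|_p$ for $2\le p\le\infty$.*

*Proof.* Let $\mu=\mathrm{Ln}\,\bar x-\mathrm{Ln}\,x^*$. By (5), and (19) with $x'=x^*$,

$$\dot G=-\sum_jv_j(\bar x)\psi(\gamma_j^T\mu)+\sum_jk_j\beta_j\gamma_j^T\mu.\tag{27}$$

For inflows, $v_j=k_j$ and $\beta_j\ge-1$. Item 1 follows from $\psi\ge0$ and
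$$\beta\theta-\psi(\theta)\le(1+\beta)\ln(1+\beta)-\beta\le\beta^2 .$$

On $\Omega_\rho$, (27) and Young's inequality give $\dot G\le-c\mathcal D(\mu)+C\sum_jk_j\beta_j^2$. Since $0\le G\le C$ there, $\int_0^T\mathcal D(\mu)\le C(1+\mathcal E)$. For item 2, it remains to show that $\sigma(\bar x)\le C\mathcal D(\mu)$.

Decompose the circulation $v(x^*)$ as $\sum_{\mathcal C}a_{\mathcal C}\mathbf 1_{\mathcal C}$, with $a_{\mathcal C}>0$ and at most $r$ simple directed cycles $\mathcal C$. Let $o_{\mathcal C}$ be the difference between the largest and smallest values of $s^T\mu$ over the complexes $s$ of $\mathcal C$. Since $a_{\mathcal C}\le Ck_j$ for each $j\in\mathcal C$,

$$a_{\mathcal C}\,o_{\mathcal C}^2\le C\mathcal D(\mu).\tag{28}$$

The circulation $\tilde\kappa=\sum_{\mathcal C}a_{\mathcal C}\big(\min_{j\in\mathcal C}e^{s_j^T\mu}\big)\mathbf 1_{\mathcal C}$ satisfies
$$0\le v_j(\bar x)-\tilde\kappa_j\le C\sum_{\mathcal C\ni j}a_{\mathcal C}\,o_{\mathcal C}\le C\sqrt{k_j\mathcal D(\mu)}.$$
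Using it in (6) proves item 2.

For item 3, note that $J(x^*)=0$. By (26),
$$f(\bar x)=-\mathsf K(x^*)\mu+\sum_{\mathcal C}a_{\mathcal C}\sum_{j\in\mathcal C}\gamma_j\psi(s_j^T\mu).$$
As $\sum_{j\in\mathcal C}\gamma_j=0$ and $\psi'(0)=0$, the inner sum has norm at most $C|\mu|o_{\mathcal C}$. By (13), it is orthogonal to $q_l$ unless $a_{\mathcal C}\le C\lambda_l$. By (28), and (17) with $x'=x^*$, the $q_l$-component of the double sum is thus at most $C\sqrt{\lambda_l\sigma(\bar x)}\,|\mu|$ in absolute value.

Furthermore, $|q_l^Tb|\le C\lambda_l\nu$, and $\mu=B(\bar x)(\bar x-x^*)$ with
$$B(x)=\int_0^1\mathrm{diag}\big(x^*+\theta(x-x^*)\big)^{-1}d\theta .$$
Proposition IV.4 therefore applies with $\pi=Q^T(\bar x-x^*)$, $K=K(x^*)$, $P=Q^TBQ$ and $\omega=\nu$. Together with item 2, it gives item 3. ∎

We next give a priori conditions for a trajectory to stay in a box. The last of them uses the following two results of Craciun.

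- **(T1)** Fix a finite set of complexes and a compact interval of positive numbers. There is one toric differential inclusion $\dot x\in F(\mathrm{Ln}\,x)$, whose values are convex cones, that contains the mass-action system of every directed cycle on these complexes with rate constants varying in that interval ([17]; see also the proof of [18, Theorem 3.1]).
- **(T2)** Fix a toric differential inclusion, a positive initial state and a bounded cube. The solutions from that state keep a common positive distance from the boundary of the orthant while they remain in the cube [18, Theorem B].

Reference [18] is a preprint. Only item 3 below and the last statement of Remark V.4 depend on it.

**Proposition IV.8.** *Let $\bar x$ solve (4) with $\bar x(0)>0$, and take $T=\infty$ in (3).*

1. *If $G(\bar x(0))+\mathcal E\le1/(2\rho)$, then $\bar x$ stays in $\Omega_{6\rho}$.*
2. *If $|\bar x(0)-x^*|+\|\nu\|_\infty\le c$, then $\bar x$ stays in $\Omega_{2\rho}$, for any value of $\mathcal E$.*
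3. *If $u^*/\rho\le u\le\rho u^*$ and $\mathcal E\le\mathcal E_0<\infty$, then $\bar x$ stays in $\Omega_{\rho'}$, where $\rho'$ depends only on $n$, $m$, $\rho$, $\bar x(0)$ and $\mathcal E_0$.*

*Proof.* In case 1, Proposition IV.7 gives $G(\bar x)\le x_i^*/2$ for every $i$. This forces $1/6\le\bar x_i/x_i^*\le3$.

In case 2, apply Theorem IV.5 to the constant solution $x^*$ with the nominal inflow, for which $\Theta=0$. Take $\alpha=\beta$ and $h=\bar x(0)-x^*$.

In case 3, Proposition IV.7 confines $\bar x$ to a cube that depends only on the listed data. The right-hand side of (4) equals
$$\sum_{\mathcal C}a_{\mathcal C}\sum_{j\in\mathcal C}(1+\beta_j)(x^*)^{-s_j}\,x^{s_j}\gamma_j .$$
This is a nonnegative combination of cycle systems with rate constants in $[c,C]$. By (T1), $\bar x$ solves a toric differential inclusion that depends only on $n$, $m$ and $\rho$. The lower bound follows from (T2). ∎

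## V. Error bounds of Kron-reduced open CRN

We now apply Section IV to $\hat\Sigma$. From here on, $n$ is the number of *retained* species. The constants do not depend on the size of the removed sub-network.

### A. Arbitrary sets of removed complexes

**Theorem V.1.** *There is $C=C(n,m,\rho)$ with the following property. Consider any open CRN $\Sigma$ as in (1) and its Kron reduction $\hat\Sigma$ as in (11), with solutions $x$ and $\hat x$ on $[0,T]$. Suppose that $\hat x$ stays in $\Omega_\rho$. Let $\Theta$ be its dissipation integral in $\hat\Sigma$, and put $\Gamma=Ce^{C\Theta}$. If $\Gamma\|\Delta\|_\infty\le1$, then $x_1$ stays in $\Omega_{2\rho}$ and*

$$\|x_1-\hat x\|_p\le\Gamma\|\Delta\|_p,\qquad2\le p\le\infty.\tag{29}$$

*Proof.* By Proposition III.1, $\hat\Sigma$ has the form (4), and $x_1$ satisfies (24) with $\bar x=\hat x$, $\alpha=0$ and $|h|\le2m\Delta$. Apply Theorem IV.5. ∎

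The same bound, multiplied by a Lipschitz constant, holds for any output that is a Lipschitz function of $x_1$ on $\Omega_{2\rho}$.

The reduced trajectory $\tilde x=(\hat x,x_2(0))$ lies in the affine space $\mathcal P=x(0)+\mathrm{im}\,Z_1$. The condition $\ker Z=\{0\}$, used in [1] to match steady states, also makes $\tilde x$ a near-best approximation among all curves in $\mathcal P$.

**Corollary V.2.** *Under the hypotheses of Theorem V.1, suppose that $\ker Z=\{0\}$, and let $d_{\mathcal P}(t)$ be the distance from $x(t)$ to $\mathcal P$. Then*
$$\|d_{\mathcal P}\|_p\le\|x-\tilde x\|_p\le C_Z\Gamma\|d_{\mathcal P}\|_p,$$
*where $C_Z$ depends only on the partitioned matrix $Z$.*

*Proof.* The lower bound holds because $\tilde x\in\mathcal P$. The distance $d_{\mathcal P}$ equals that from $Z_2\xi_2$ to $\mathrm{im}\,Z_1$, which is a norm of $\xi_2$ since $Z$ is injective. Now use (29) and $x_2-x_2(0)=Z_{22}\xi_2$. ∎

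### B. A priori bounds on the infinite horizon

In the next theorem, the norms and the energy $\mathcal E$ are taken over $[0,\infty)$.

**Theorem V.3.** *There is $C=C(n,m,\rho)$ with the following property. Let $\Sigma$ be complex-balanced at $x^*$, let the removed complexes be intermediates, and put $\varepsilon=|x_2^*|_1$. Suppose that*
$$x_1^*\in\Omega_\rho,\qquad0\le x_2(0)\le\rho x_2^*,\qquad0\le u\le\rho u^*,\qquad\mathcal E<\infty,$$
*and that $\hat x(t)\in\Omega_\rho$ for all $t\ge0$. If $Ce^{C\mathcal E}\varepsilon\le1$, then $x$ exists for all $t\ge0$ and*

$$\sup_{t\ge0}|x_1(t)-\hat x(t)|\le Ce^{C\mathcal E}\varepsilon.\tag{30}$$

*If moreover $x(0)=x^*$, then*

$$\|x_1-\hat x\|_p\le Ce^{C\mathcal E}\varepsilon\,\|\nu\|_p,\qquad2\le p\le\infty.\tag{31}$$

*Proof.* By Propositions III.1 and IV.7, the dissipation integral of $\hat x$ on any interval $[0,T]$ is at most $C(1+\mathcal E)$. Thus the factor in Theorem V.1 satisfies $\Gamma\le Ce^{C\mathcal E}$ for every $T$.

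Let $[0,T]$ be a finite interval on which $x$ exists and $x_1\in\Omega_{3\rho}$. Let $\omega(t)$ be the maximum of $\nu(t)$ and of $|w_a(x_1)/w_a(x_1^*)-1|$ over the retained complexes $a$. Then $\omega\le C$ and $\omega\le\nu+C|x_1-x_1^*|$. The intermediates satisfy
$$\frac d{dt}(x_2-x_2^*)=-A_{22}(x_2-x_2^*)+g,\qquad g=-A_{21}\big(w_1(x_1)-w_1(x_1^*)\big)+u_2-u_2^* .$$
Since $A_{21}\le0$ and $A_{22}x_2^*=u_2^*-A_{21}w_1(x_1^*)\ge0$, we have $-\omega A_{22}x_2^*\le g\le\omega A_{22}x_2^*$.

The matrix $e^{-A_{22}t}$ is nonnegative with column sums at most one. Therefore

$$\Delta(t)\le2|x_2(0)-x_2^*|_1+\int_0^t\varphi(t-\tau)\omega(\tau)\,d\tau,\tag{32}$$

where $\varphi(t)=\mathbf 1^Te^{-A_{22}t}A_{22}x_2^*$ is nonnegative and $\int_0^\infty\varphi=\varepsilon$.

Hence $\|\Delta\|_\infty\le C\varepsilon$ on $[0,T]$. If the constant of the theorem is large enough, Theorem V.1 applies. It gives the bound (30) on $[0,T]$ and shows that $x_1$ stays in the smaller box $\Omega_{2\rho}$. As $x_2$ is also bounded, the solution continues for all time with $x_1\in\Omega_{2\rho}$. This proves (30).

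If $x(0)=x^*$, then (29), (32) and Young's convolution inequality give, on $[0,T]$,
$$\|x_1-\hat x\|_p\le C\Gamma\varepsilon\big(\|\nu\|_p+\|\hat x-x_1^*\|_p+\|x_1-\hat x\|_p\big).$$
After enlarging the constant of the theorem, $C\Gamma\varepsilon\le1/2$, so the last term can be absorbed. Item 3 of Proposition IV.7 bounds the middle term. Letting $T\to\infty$ proves (31). ∎

For $p=2$, (31) is a nonlinear counterpart of the a priori bound in [1], and it does not require detailed balance. The parameter $\varepsilon$ is additive over the removed species. For a given number of intermediates, it is smallest when those with the lowest steady-state concentrations are removed.

**Remark V.4.** The hypothesis on $\hat x$ can be checked on the reduced model alone. After enlarging $\rho$, it also follows from any item of Proposition IV.8. In particular, item 3 gives the following statement for constant inflow $u\equiv u^*$. For every $m$ and all positive vectors $x_1(0)$ and $x_1^*$, there is one number $\Gamma_0$ such that
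$$\sup_{t\ge0}|x_1(t)-\hat x(t)|\le\Gamma_0\,\varepsilon$$
for every removal of intermediates from a complex-balanced CRN with these data, whenever $0\le x_2(0)\le x_2^*$ and $\Gamma_0\varepsilon\le1$.

## VI. Examples

### A. Bimolecular McKeithan's open CRN

McKeithan's T-cell receptor network [19] is treated in [1] as a linear system. Here we keep the bimolecular binding of the receptor $\mathrm R$ to the ligand $\mathrm P$:
$$\emptyset\xrightarrow{u}\mathrm R+\mathrm P\xrightarrow{k_1}\mathrm X_1\xrightarrow{k_2}\cdots\xrightarrow{k_N}\mathrm X_N\xrightarrow{k_{\rm out}}\emptyset,\qquad\mathrm X_i\xrightarrow{k_{-i}}\mathrm R+\mathrm P .$$
This CRN is not detailed-balanced, but $\ker Z=\{0\}$, so its positive steady states are complex-balanced. Removing $\mathrm X_1,\dots,\mathrm X_{N-1}$ leaves
$$\emptyset\xrightarrow{u}\mathrm R+\mathrm P\underset{k_{-N}}{\overset{\hat k}{\rightleftharpoons}}\mathrm X_N\xrightarrow{k_{\rm out}}\emptyset,\qquad\hat k=k_1\prod_{i=1}^{N-1}\frac{k_{i+1}}{k_{i+1}+k_{-i}}.$$
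The steady states satisfy $x_N^*=u^*/k_{\rm out}$ and $\hat k\,x_{\rm R}^*x_{\rm P}^*=(k_{-N}+k_{\rm out})x_N^*$, and
$$\varepsilon=x_{\rm R}^*x_{\rm P}^*\sum_{i=1}^{N-1}\prod_{l=1}^i\frac{k_l}{k_{l+1}+k_{-l}}.$$
Since $n=3$ and $m=2$, the constant in Theorem V.3 depends on $\rho$ alone, for every chain length $N$.

### B. The exponential factor is necessary

Consider Schlögl's network [20] with one intermediate,
$$\emptyset\rightleftharpoons\mathrm X,\qquad2\mathrm X\rightleftharpoons3\mathrm X,\qquad\mathrm X\rightleftharpoons\mathrm Y,$$
and with the dynamics

$$\dot x_1=u-11x_1+6x_1^2-x_1^3-\dot x_2,\qquad\dot x_2=\tfrac\varepsilon6x_1-x_2,\tag{33}$$

where $0<\varepsilon\le1$. For $u^*=66$, it is detailed-balanced at $x^*=(6,\varepsilon)$. Removing $\mathrm Y$ gives $\dot{\hat x}=u-6-(\hat x-1)(\hat x-2)(\hat x-3)$. At the steady state, the reduced model relaxes at rate $47$ and the intermediate at rate $1$. Theorem V.3 thus covers the removal of the slower species.

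**Proposition VI.1.** *Let $x(0)=x^*$ in (33). There is an absolute constant $c_0>0$ such that, for every sufficiently large $\mathcal E$, some inflow $0<u\le u^*$ of energy $\mathcal E$ keeps $\hat x$ in $[2,6]$ and gives*
$$\|x_1-\hat x\|_\infty\ge\min\big\{\tfrac12,\ c_0e^{c_0\mathcal E}\varepsilon\big\}\qquad\text{for all }0<\varepsilon\le1 .$$
*Moreover, for each such $\varepsilon$, the supremum of $\|x_1-\hat x\|_2/\|\nu\|_2$ over these inflows is at least $1/2$.*

*Proof.* Apply $u=3$ until the time $t_0$ at which $\hat x=2$. During this phase, $\dot{\hat x}\le-2$. Then apply $u=6$ for a time $t_1$, so that $\hat x\equiv2$, and afterwards apply $u=66$. Thus $\hat x\in[2,6]$ and $\mathcal E=(63^2t_0+60^2t_1)/66$. The state $x$ remains in $[0,6]\times[0,\varepsilon]$.

Put $z=x_1-\hat x$ and $y=x_2-\varepsilon\hat x/6$. Then $z(0)=y(0)=0$ and
$$\dot z=a(t)z+y,\qquad\dot y=\tfrac\varepsilon6z-y-\tfrac\varepsilon6\dot{\hat x},$$
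where $a(t)$ is bounded by an absolute constant. On $[0,t_0+t_1]$, this is a positive linear system with nonnegative forcing, so $z,y\ge0$. On $[0,t_0]$, the forcing is at least $\varepsilon/3$. Hence $z(t_0)\ge c_1\varepsilon$ for an absolute constant $c_1>0$.

On $[t_0,t_0+t_1]$, whenever $z\le1/2$, we have
$$\dot z\ge z-z^3-\varepsilon z/6\ge z/2 .$$
Thus $z(t)\ge\min\{1/2,\ c_1\varepsilon e^{(t-t_0)/2}\}$ on this interval, which proves the first claim. Since $\|\nu\|_2^2\le t_0+t_1$, the second claim follows as $t_1\to\infty$. ∎

The form of (30) is therefore optimal up to the constants. Even under detailed balance, the $\mathcal L_2$ error gain over all inflows need not tend to zero with $\varepsilon$.

### C. The lower bound on the concentrations is necessary

The closed detailed-balanced CRN $\mathrm X\rightleftharpoons2\mathrm X$, $\mathrm X\rightleftharpoons\mathrm Y$ with
$$\dot x_1=x_1-x_1^2-\dot x_2,\qquad\dot x_2=\varepsilon x_1-x_2,\qquad0<\varepsilon<1,$$
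has $x^*=(1,\varepsilon)$. Let $x(0)=(\delta,\varepsilon)$ and $\delta\to0$. On bounded intervals, the reduced solution tends to zero, while $x$ tends to the solution starting at $(0,\varepsilon)$. For $t>0$, the latter satisfies $x_1>0$ and $\dot x_1\ge x_1(1-\varepsilon-x_1)$. Hence
$$\liminf_{\delta\to0}\ \sup_{t\ge0}|x_1-\hat x|\ge1-\varepsilon .$$
No bound that tends to zero with $\varepsilon$ can hold uniformly up to the boundary of the orthant.

## VII. Conclusions

We have shown that, in a fixed box of positive concentrations, a mass-action CRN amplifies small perturbations at most exponentially in a dissipation integral, with constants independent of the rate constants. This gives error bounds for the Kron reduction of nonlinear open CRN. For complex-balanced CRN under the hypotheses of Theorem V.3, the error of removing intermediates is bounded for all time by a multiple of their total steady-state concentration. The exponential dependence on the inflow energy and the restriction away from the boundary are both necessary. Numerically tight constants, and an extension to the enzyme kinetics considered in [4], remain open.
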